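# Slicing Without Inlining: A Tractability Dichotomy for Discrete Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functions let a probabilistic program of size $n$ describe a Bayesian network with exponentially many variables, and they make inference PSPACE-hard. Often only part of that network bears on the query, but the relevant part can differ in each of exponentially many calls. We show that inference can still be carried out at the scale of the source code. If the relevant part has treewidth $w$ and variables take $D$ values, then the exact posterior is given by an arithmetic circuit that can be built in time $(nD)^{O(w)}$. Nothing is assumed about the arity of functions, the rest of the network, or how small the probability of the evidence is.

The main technical result is a slicing theorem: the relevant part always has an exact description of size $n^{O(w)}$, and this exponent is optimal up to a constant factor. Under the exponential time hypothesis (ETH), bounded $w$ is also necessary for polynomial-time inference on every recursively enumerable class of program structures with bounded-arity tables.

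## 1 Introduction

The classical recipe for exact inference in a Bayesian network has two steps. The first is to prune. One discards every node that is not an ancestor of the query or the evidence, and then everything that has become disconnected from the query [Shachter 1998]. We call what remains the *requisite network*. The second step is the junction tree algorithm, which is efficient when the requisite network has small treewidth [Lauritzen and Spiegelhalter 1988].

Functions defeat both steps, because the network is too large to write down. Holtzen, Van den Broeck and Millstein [2020] showed that non-recursive functions make inference in their language Dice PSPACE-hard, and they asked when it is nevertheless fast. Dice compiles each function once, but its formula can have fresh variables for every call. The best guarantee we know of is due to Peterseim and Lopuhaä-Zwakenberg [2026]. They obtain polynomial time when every function body has bounded treewidth and the evidence is at most exponentially unlikely.

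Their condition concerns all of the code and the way it is divided into functions. The classical condition concerns only what the query depends on. Closing this gap requires pruning a network that is never built. The natural method is to specialize each function to the outputs that its caller needs, and that can create exponentially many functions [Aung et al. 2014].

We show that the classical condition is the right one for programs too. Write $w$ for the treewidth of the requisite network of the fully inlined program. Our contributions are as follows.

- We compute an exact description of the requisite network in time $n^{O(w)}$ (Theorem 4.2). The key is that a single small family of separators serves all calling contexts of a function.
- We obtain exact inference in time $(nD)^{O(w)}$ (Theorem 4.1). This holds even when the inlined program, or its evidence alone, has unbounded treewidth.
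- We prove a dichotomy under ETH: a class of program structures admits polynomial-time inference exactly when $w$ is bounded (Theorem 5.1).
- We show that $n^{\Omega(w)}$ is unavoidable, unconditionally for the size of the description and under ETH for inference on Boolean programs (Theorem 5.2).

All proofs appear in Appendix A.

## 2 An Overview of the Approach

### 2.1 Why Slicing Is Difficult

The following program sends $2m$ wires through $2^m$ noisy steps while maintaining a checksum.

```
fun f_0(x_1, ..., x_2m, c) {
  y_j = x_j xor flip(θ_j)            for j = 1, ..., 2m
  d = c xor y_1 xor ... xor y_2m     (one xor at a time)
  return (y_1, ..., y_2m, d) }

fun f_i(x_1, ..., x_2m, c) {         for i = 1, ..., m
  apply f_(i-1); swap wires 2i-1 and 2i;
  apply f_(i-1); swap them back }

main: apply f_m to zeros; return the parity of the odd wires
```

The program has size $O(m^2)$. Its inlining has treewidth at least $2m$, because every wire touches the checksum in every step. The query ignores the checksum, so the requisite network has treewidth 2.

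However, each call to `f_0` needs one wire from every pair, and all $2^m$ choices occur. Inlining, specializing and tabulating the functions therefore all cost exponential time.

### 2.2 Splitting Functions into Pieces

Here the remedy is to give each wire its own function. In general, outputs share hidden ancestors and observations, so they cannot be pulled apart at the interface.

We therefore choose, for each function, a set $Z$ of $n^{O(w)}$ variables, some of them many calls deep. It contains small separators for all calling contexts at once. Deleting $Z$ breaks the needed part of any call into *pieces*. Three small separators cut each piece off from the caller, and the caller affects which nodes belong to the piece only through them. Exponentially many contexts are thus assembled from a polynomial stock of pieces.

## 3 The Language

### 3.1 Syntax

Variables range over a set of $D\ge2$ values. A program is a list of functions, each of which may call earlier ones. A function has parameters, a list of results, and a body made of three kinds of line:

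```
y ~ T(u_1, ..., u_j)                   sample from a conditional table
observe T(u_1, ..., u_j)               likelihood table with entries in [0,1]
(y_1, ..., y_s) = B(u_1, ..., u_r)     call
```

The first two kinds are *statements*, and their tables are rational. Each variable is a parameter or is defined once before it is used. The arguments on a line are distinct, and the results of a function are distinct non-parameters. Copy statements can always enforce this. The last function, `main`, has no parameters and one result $q$.

The *skeleton* of a program is the program without its domain and tables. We write $n$ for the length of the skeleton and $I$ for the bit length of the whole program.

A Dice program with its types written out translates into this language with polynomial overhead. Tuples are flattened. A conditional evaluates both branches and selects a result. Calls under a conditional go to a second version of the callee, whose observations are disabled by an extra guard parameter.

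### 3.2 Semantics

Inlining all calls in a function $A$ gives a directed acyclic graph $G_A$. Its nodes are the copies of variables and statements. Edges lead from inputs to statements, and from each sampling statement to its output. That statement is the output's *definer*.

The *pins* $P_A$ are the parameters and results of $A$. A call to $B$ contributes a copy of $G_B$, attached to the rest of $G_A$ only at its pins. We use $B$ to denote the call as well. Sets of nodes are identified with the subgraphs they induce. Paths and components ignore directions unless we say otherwise.

The unnormalized semantics $[\![p]\!](a)$ is the product of all tables in $G_{\rm main}$, summed over the assignments with $q=a$. We assume that the evidence has positive probability. The *posterior* is then $[\![p]\!]$ normalized to sum to one.

### 3.3 The Requisite Network

For a set $L$ of variables, let $\Lambda_A(L)$ consist of $L$, the observations of $G_A$, and all their ancestors. The *requisite network* $N$ is the component of $\Lambda_{\rm main}(\{q\})$ that contains $q$.

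Nodes outside $\Lambda_{\rm main}(\{q\})$ sum out to one, and the other components contribute a factor that does not depend on $q$. Hence the posterior is proportional to

$$\mu(a)=\sum_{\text{assignments to }N\text{ with }q=a}\ \ \prod_{\text{statements }s\in N}T_s .$$

The *treewidth* of a network is that of its moral graph, in which two variables are adjacent if they occur in a common statement. Throughout, $w$ is the treewidth of $N$, taken to be at least 1, and $k=w+1$. The variables of the individual calls form a tree decomposition, so $k\le n$.

## 4 Inference Without Inlining

Exact probabilities can have exponentially many digits, so we represent them by circuits.

**Theorem 4.1 (Inference).** Given a skeleton and $D$, one can construct in time $(nD)^{O(w)}$ a circuit over $+$ and $\times$ that computes $\mu$ from the table entries. The posterior can be computed to relative error $2^{-b}$ in time $(nD)^{O(w)}\,\mathrm{poly}(I,b)$. The algorithm is deterministic and need not be given $w$.

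The theorem also yields the probability of the evidence, with the treewidth of $\Lambda_{\rm main}(\{q\})$ in place of $w$. To see this, pass one constant as an ignored input to every observation and to a final copy of $q$. This makes that graph connected, so that $\mu=[\![p]\!]$.

### 4.1 Factor Programs

Our compilation target is a *factor program*, a non-recursive list of rules
$$g(z_1,\dots,z_m)\leftarrow a_1,\dots,a_l,$$
with one rule for each symbol $g$. Each *atom* $a_i$ applies an earlier symbol, or the table of a source statement, to distinct variables. Every parameter occurs in the body, and the other variables of the body are local.

Inlining the last rule gives a hypergraph labelled by source statements, called the *expansion*. The value of a rule is the product of its atoms, summed over its local variables.

**Theorem 4.2 (Slicing).** A factor program with parameter $q$ whose expansion is exactly $N$ can be computed in time $n^{O(w)}$.

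The next three subsections develop the proof, with $k$ treated as known.

### 4.2 Separators for All Contexts

We define sets of variables $P_A\subseteq Z_A\subseteq W_A$, callees first. Let $W_A$ consist of the variables in the body of $A$ and the sets $Z_B$ of all its calls.

Let $S,T\subseteq P_A$, possibly overlapping. A set *separates* $S$ from $T$ if it meets every path between them, including paths of length zero. Consider the smallest subsets of $W_A$ that separate $S$ from $T$ in $\Lambda_A(S\cup T)$, and let $X_A(S,T)$ be the one closest to $S$. Put

$$\mathcal X_A=\{X_A(S,T): |X_A(S,T)|\le k\},\qquad Z_A=P_A\cup\bigcup\mathcal X_A .$$

There are exponentially many pairs $(S,T)$, and the graph being cut changes with the pair. Nevertheless, few separators arise.

**Lemma 4.3 (Few Pins Suffice).** If $|X_A(S,T)|=r$, then $X_A(S,T)=X_A(S',T')$ for some $S'\subseteq S$ and $T'\subseteq T$ with $|S'|\le2r$ and $|T'|\le r$.

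Thus $|\mathcal X_A|\le(n+1)^{3k}$, and $Z_A$ and $W_A$ have size $n^{O(k)}$ at every call depth. Restricting separators to $W_A$ loses nothing.

**Lemma 4.4 (Covering).** If a set $X$ of at most $k$ variables separates $S$ from $T$ in $\Lambda_A(S\cup T)$, then $|X_A(S,T)|\le|X|$.

### 4.3 Pieces

Fix $A$, and abbreviate $Z=Z_A$ and $\Lambda_0=\Lambda_A(\emptyset)$.

A *thin component* is a component of $\Lambda_A(L)$, for some $L\subseteq P_A$, that has treewidth less than $k$. A *piece* is a component of $C-Z$ for some thin component $C$. A set of nodes is *basic* if it lies in $\Lambda_0$.

**Lemma 4.5 (Few Pieces).** The function $A$ has at most $|\mathcal X_A|^3|Z|$ non-basic pieces.

### 4.4 Observations and Regions

Observations cause a further difficulty. There can be exponentially many basic pieces, and the context determines which of them are absorbed into larger pieces. We account for them by subtraction.

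Call the components of $\Lambda_0$ *blocks*. A set $R$ of nodes of $G_A$ is a *region* if:

- **(R1)** every parent of a node of $R$ lies in $R$ or in $Z$;
- **(R2)** every block is contained in $R$ or disjoint from it;
- **(R3)** every node of $R\setminus\Lambda_0$ has a directed path within $R$ to $Z$;
- **(R4)** every component of $R$ meets $Z$.

A region is *good* if every component of $R-Z$ is a piece. In particular, $N$ is a good region of `main`.

For $Y\subseteq Z$, let $R(Y)$ be the least superset of $Y$ satisfying (R1) and (R2). It is obtained by walking upward from $Y$ without re-entering $Z$, and then adding every block that was met. It is a region.

**Lemma 4.6 (Restriction).** Every region $R$ equals $R(R\cap Z)$. For every call $B$, the set $R\cap G_B$ is a region of $B$, and it is good if $R$ is good.

Let $\langle R\rangle$ be the formal sum of the components of $R-Z$. Let $\beta(R)$ be the sum of $\langle\Gamma\rangle$ over the blocks $\Gamma\subseteq R$ that meet $Z$. Each such block is a region. For a component $K$ of $R-Z$, put

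$$\mathrm{key}(K)=\{z\in Z\setminus\Lambda_0:\text{the definer of }z\text{ is in }K\},\qquad R_K=R(\mathrm{key}(K)).$$

**Lemma 4.7 (Decomposition).** Let $K$ range over the non-basic components of $R-Z$. Each has a nonempty key and is the only non-basic component of $R_K-Z$. Moreover,

$$\langle R\rangle=\beta(R)+\sum_K\big(\langle R_K\rangle-\beta(R_K)\big).\tag{1}$$

If $R$ is good, then so are all the regions $R_K$ and all the blocks in (1).

Equation (1) reduces every good region to a stock of $n^{O(k)}$ regions. Memoizing those regions gives Theorem 4.2.

### 4.5 From Factor Programs to Circuits

The rules produced so far can have many variables. We remove this obstacle with the well-linked decompositions of Korhonen [2025], applied one rule at a time.

**Lemma 4.8 (Narrowing).** Suppose that a factor program of size $s$ has one parameter in its last rule, and that its expansion has treewidth less than $k$. In time $2^{O(k)}s^{O(1)}$ it can be converted to a factor program with the same expansion and at most $9k$ variables per rule.

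Tabulating each of these rules gives the circuit of Theorem 4.1.

## 5 Discussion & Analysis

### 5.1 Which Program Structures Are Tractable?

Theorem 4.1 covers every class whose tractability follows from its skeletons alone. In the next statement, inference means computing the posterior to relative error $2^{-b}$. The domain and the tables are part of the input.

**Theorem 5.1 (Dichotomy).** Assume ETH. Let $\mathcal C$ be a recursively enumerable class of skeletons whose statements have bounded arity. Functions may have any arity. Inference on $\mathcal C$ takes time polynomial in $I+b$ if and only if $w$ is bounded on $\mathcal C$. If $w$ is unbounded, then no algorithm runs in time $F(\text{skeleton})\,(I+b)^{o(w/\log w)}$, for any function $F$.

Particular tables can still make a wide program easy. The theorem does not classify such local structure, which Dice also exploits.

### 5.2 Is the Exponent Necessary?

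For Boolean programs without functions, inference takes time $2^{O(w)}\mathrm{poly}(I)$. Functions leave the boundary of polynomial time in place, but they move $w$ into the exponent of $n$.

**Theorem 5.2 (Optimality).** For all $t,m\ge2$ there is a Boolean program of size $O(t^2m^2)$ with $w\le t+3$ such that every factor program expanding to $N$ has size at least $m^t$. Under ETH, no algorithm decides in time $F(w)\,n^{o(w)}$ whether a Boolean program can return true. Both claims hold with fair coins and no observations.

### 5.3 Why Copies Are Counted

We treat `f(x,x)` as passing `x` and a copy of it. One cannot merge such copies before measuring $w$, unless P = PSPACE.

Indeed, evaluate a quantified Boolean formula using one function per quantifier, as Holtzen et al. do. Pass two variables holding true and false to every function. Each function calls the next one twice, supplying each of these variables in turn as the quantified value. After copies are merged, the network is a formula over two shared variables and has treewidth at most 4. Deciding its output is still PSPACE-hard.

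## 6 Related Work

*Inference with functions.* For Boolean programs, Peterseim and Lopuhaä-Zwakenberg [2026] compute $b$ digits in time $2^{O(t)}\mathrm{poly}(n,b,\log(1/p_{\rm acc}))$. Here $t$ bounds the treewidth of every function body, and $p_{\rm acc}$ is the probability of the evidence. Bounded $t$ implies bounded $w$, and Section 2 shows that the converse fails. Their bound is fixed-parameter tractable, which Theorem 5.2 rules out for $w$. Lazy evaluation also avoids irrelevant computation [Koller et al. 1997; Bowers et al. 2025], but we know of no comparable guarantee for it. Factor programs are a special case of factor graph grammars [Chiang and Riley 2020].

*Program slicing.* Horwitz et al. [1990] find the statements that matter in at least one calling context, and Hur et al. [2014] extend slicing to observations. Aung et al. [2014] obtain slices that are exact in every context by specializing procedures, at exponential cost in the worst case. Theorem 4.2 attains this precision at polynomial cost for bounded $w$, by splitting procedures as well as copying them.

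*Separators and compressed graphs.* Lemmas 4.3 and 4.4 are in the spirit of the cut-covering lemma of Kratsch and Wahlström [2020]. That lemma concerns one explicit graph, whereas our graph is exponentially large and varies with the terminals. Connectivity in hierarchical graphs goes back to Lengauer and Wanke [1988]. Lohrey et al. [2012] reduce the number of parameters in tree grammars. The graph-theoretic content of Lemma 4.8 is due to Korhonen [2025].

*Lower bounds.* Kwisthout et al. [2010] study the necessity of bounded treewidth for explicit Bayesian networks. The hardness half of Theorem 5.1 combines a theorem of Marx [2010] with the automorphism argument of Dalmau and Jonsson [2004]. The latter is needed because all copies of a statement share one table.

## 7 Conclusion

A program with non-recursive functions supports polynomial-time inference whenever the network obtained by inlining and pruning it has bounded treewidth. Neither step has to be carried out explicitly, and under ETH no weaker condition on skeletons suffices. We have not implemented the algorithm. Finding its separators on demand, and combining its pieces with knowledge compilation, are natural next steps.

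## A Proofs

### A.1 Key Facts

A path can leave a call $B$ only through a pin. Hence, for $L\subseteq P_A$,

$$\Lambda_A(L)\cap G_B=\Lambda_B\big(\Lambda_A(L)\cap P_B\big).\tag{2}$$

By construction, $Z_A\cap G_B\subseteq W_A\cap G_B=Z_B$.

Since $\Lambda_0$ is closed under parents, every edge that leaves a block leads to a child outside $\Lambda_0$. The output of a sampling statement in $\Lambda_0$ is also in $\Lambda_0$, because it is that statement's only child.

**Lemma A.1.** Take a nonempty family of cliques in a graph of treewidth less than $k$. There is a rooted binary tree with this family as its leaves such that, at each node, some set of at most $k$ vertices separates the cliques below the node from the others.

*Proof.* In a tree decomposition, attach a leaf for each clique to a bag containing it. Make the tree binary by duplicating bags. Remove subtrees without attached leaves, and suppress nodes with one child. The bags are the separators. ∎

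### A.2 Lemma 4.3

Form the usual flow network on $\Lambda_A(S\cup T)$. Each node $v$ becomes an arc $v^-\to v^+$, with capacity 1 if $v\in W_A$. Each edge $uv$ gives arcs $u^+\to v^-$ and $v^+\to u^-$. The source has an arc to $s^-$ for each $s\in S$, and $t^+$ has an arc to the sink for each $t\in T$. All unspecified capacities are infinite.

The maximum flow has value $r$. For any maximum flow, $X_A(S,T)$ is the set of $v$ such that the source reaches $v^-$ but not $v^+$ in the residual network.

Starting from empty sets, we maintain $S'$, $T'$ and an integral flow in the subnetwork for $(S',T')$. Write $H=\Lambda_A(S'\cup T')$. This set contains all observations and is closed under parents, so:

> (∗) Every node of $\Lambda_A(S\cup T)\setminus H$ has a directed path to a pin in $S\cup T$. Every such path avoids $H$. It therefore carries no flow and can be traversed in either direction in the residual network.

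Suppose the flow has value less than $r$. Take an augmenting path in the full network, with inner nodes $p_1,\dots,p_l$. Give $p_1$ the label $S$ and $p_l$ the label $T$. For each $p_i$ whose underlying node is outside $H$, add the label $S$ or $T$ according to a pin supplied by (∗).

Choose $i\le j$ with $p_i$ labelled $S$, $p_j$ labelled $T$, and $j-i$ minimal. The nodes strictly between them are unlabelled, so their underlying nodes lie in $H$. Add the pin responsible for the label of $p_i$ to $S'$, and the one for $p_j$ to $T'$.

In the enlarged residual subnetwork, the source reaches $p_i$, which reaches $p_j$, which reaches the sink. Augment by one unit. After $r$ rounds the flow is maximum in the full network, and $|S'|,|T'|\le r$.

Now fix this flow and this $H$. For each $x\in X_A(S,T)$, take a residual path from the source to $x^-$ in the full network.

- If the path stays over $H$, add its first pin to $S'$.
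- Otherwise apply (∗) to its last node outside $H$. The resulting pin is not in $T$, since the flow is maximum. Add it to $S'$.

In both cases $x^-$ becomes reachable in the residual subnetwork. The node $x^+$ remains unreachable, as it is in the full network. Thus $X_A(S',T')\supseteq X_A(S,T)$, and both sets have size $r$. ∎

### A.3 Lemma 4.4

We use induction on the order of the functions. Let $H=\Lambda_A(S\cup T)$, and assume $X\subseteq H$. We move $X$ into $W_A$ one call at a time, without increasing its size.

Let $U$ be the set of nodes reachable from $S\setminus X$ in $H-X$. For a call $B$, put
$$S_B=P_B\cap(U\cup X),\qquad T_B=(P_B\cap H)\setminus U .$$
By (2), $\Lambda_B(S_B\cup T_B)=H\cap G_B$. In this graph $X\cap G_B$ separates $S_B$ from $T_B$. By induction, the set
$$X'=(X\setminus G_B)\cup X_B(S_B,T_B)$$
is no larger than $X$, and it meets $G_B$ only in $Z_B$. It contains $S_B\cap T_B=X\cap P_B$.

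Suppose that a path in $H$ from $S$ to $T$ avoids $X'$. List its nodes that lie outside $G_B\setminus P_B$. None of them is in $X$, the first is in $U$, and the last is not. So the list has consecutive members $u\in U$ and $v\notin U$.

These two nodes are not adjacent, so the path joins them through $G_B\setminus P_B$. Then $u\in S_B$ and $v\in T_B$, and this segment avoids $X_B(S_B,T_B)$. That is a contradiction, so $X'$ separates $S$ from $T$. ∎

### A.4 Lemma 4.5

Let $K$ be a non-basic piece in a thin component $C$ of $\Lambda_A(L)$. Replacing $L$ by $L\cap C$ keeps $C$ a component, so assume $L\subseteq C$. Since $K$ is not basic, $L$ is nonempty.

Apply Lemma A.1 to the singletons of $L$ in the moral graph of $C$. Assign the separator $X_A(S,L\setminus S)$ to each internal node, where $S$ is the set of pins below it. Assign $\{p\}=X_A(\{p\},\{p\})$ to each leaf $p$. By Lemma 4.4, all these sets belong to $\mathcal X_A$, so they are disjoint from $K$.

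Call a tree node *far* if its separator separates $K$ from the pins below it in $C$. All leaves are far. Since $K$ is connected, the separator of a node that is not far separates $K$ from the remaining pins of $L$.

If the root is far, let $X$ be its separator. Otherwise take a lowest node that is not far, and let $X$ be the union of its separator with those of its two children. In both cases $X$ is a union of at most three members of $\mathcal X_A$, lies in $\Lambda_A(L)$, and separates $K$ from $L$.

Each node of $K$ has a directed path to an observation or to $L$. In the second case the path meets $X$. Therefore
$$K\subseteq\Lambda_A(X)\subseteq\Lambda_A(L),$$
and $K$ is a component of $\Lambda_A(X)-Z$.

A node of $K\setminus\Lambda_0$ has a directed path to $X\subseteq Z$. So $K$ contains the definer of some $z\in Z$, and the pair $(X,z)$ determines $K$. ∎

### A.5 Lemma 4.6

Minimality gives $R(R\cap Z)\subseteq R$. Conversely, $R(R\cap Z)$ contains $R\setminus\Lambda_0$ by (R3) and (R1). It also contains the blocks of $R$ that meet $Z$. By (R4), any other block of $R$ has a child in $R\setminus\Lambda_0$, so it is included by (R1) and (R2).

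Now consider $R\cap G_B$.

- (R1) holds because $Z_A\cap G_B\subseteq Z_B$.
- (R2) holds because every block of $B$ lies in a block of $A$.
- For (R3), take a node of $R\cap G_B$ outside $\Lambda_B(\emptyset)$. It has a directed path within $R$ to $Z_A$ or to an observation outside the call. That path meets $Z_B$ before leaving $G_B$.
- (R4) follows in the same way from an undirected path to $Z_A$.

Finally, let $R$ be good, and let $K'$ be a component of $(R\cap G_B)-Z_B$. It lies in a component $K$ of $R-Z_A$. In turn, $K$ is a component of $C-Z_A$ for some thin component $C$.

Any neighbor of $K'$ in $(C\cap G_B)-Z_B$ lies in $K$, hence in $R$, and hence in $K'$. So $K'$ is a component of $(C\cap G_B)-Z_B$. By (2), $C\cap G_B$ is a union of thin components of $B$. Thus $K'$ is a piece. ∎

### A.6 Lemma 4.7

Let $K$ be non-basic. By (R3), each node of $K\setminus\Lambda_0$ has a directed path through $K$ to $\mathrm{key}(K)$. So the key is nonempty, and $R_K$ contains $K\setminus\Lambda_0$.

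Since $K$ is connected, every block meeting $K$ has a node in $K$ with a child in $K\setminus\Lambda_0$. Hence $R_K$ contains these blocks too. The union of $K$, its key and these blocks satisfies (R1) and (R2), so it equals $R_K$. This union lies in $R$. Therefore $K$ is a component of $R_K-Z$, and it is the only non-basic one.

A basic component of $R-Z$ is a component of $\Gamma-Z$ for some block $\Gamma\subseteq R$. This block meets $Z$. Otherwise the component would be all of $\Gamma$, and (R4) would give a statement in $\Gamma$ with output in $Z\setminus\Lambda_0$, which is impossible.

Conversely, for a block $\Gamma\subseteq R$, each component of $\Gamma-Z$ is either a component of $R-Z$ or lies inside a non-basic one.

Let $\alpha(K)$ be the sum of the components of $\Gamma-Z$ that lie inside $K$, over all blocks $\Gamma$ that meet $Z$. It depends only on $K$. We have shown that
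$$\langle R\rangle-\beta(R)=\sum_K\big(K-\alpha(K)\big).$$
Applied to $R_K$, this identity reads $\langle R_K\rangle-\beta(R_K)=K-\alpha(K)$. Equation (1) follows.

Suppose that $R$ is good. A block $\Gamma\subseteq R$ contains an observation. That observation lies in a piece, and hence in a thin component $C$. Then $\Gamma\subseteq C$, so $\Gamma$ is itself thin, and the components of $\Gamma-Z$ are pieces. This proves the last claim. ∎

### A.7 Theorem 4.2

**Graph queries.** We name a node of $G_A$ by the sequence of calls leading to it and its name in the source.

Fix a nondeterministic finite automaton that walks along edges in either direction. It may test whether a node is an observation or belongs to given lists of nodes. We can decide in polynomial time whether it has a walk between two named nodes in given states. First inline the calls that lead to the named and listed nodes. Then summarize every function, callees first, by its walks between pairs (pin, state) that visit no pin in between. This is the standard summary-edge method [Horwitz et al. 1990].

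Given lists $U$ and $Q$, call the observations and the members of $Q$ *roots*. Let $H$ consist of the roots and their ancestors in $G_A-U$. An automaton can trace connectivity in $H$ by the Bayes-ball rule. It avoids $U$, starts in a downward state, turns from downward to upward only at a root, and ends in an upward state. Such a walk stays in $H$. Conversely, any path in $H$ becomes such a walk after inserting detours down to a root and back.

The sets $\Lambda_A(L)$, $\Lambda_A(L)\setminus W_A$ and $(R\cup\Lambda_0)\setminus Z$ all have this form. For the last two, $U$ is $W_A$ or $Z$, and $Q$ lists the definers of the variables removed from the set. By (R1) and (R2), the components of $R-Z$ are components of the last set. Membership in $R(Y)$ is an upward walk followed, optionally, by a path in $\Lambda_0$.

We represent a region by $R\cap Z$. From this we can compute its keys, its blocks that meet $Z$, and its restrictions to calls, all in time $n^{O(k)}$.

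**Computing the separators.** By Lemma 4.3, it suffices to try the pairs with $|S|\le2k$ and $|T|\le k$. For each pair, build a graph on $W_A\cap\Lambda_A(S\cup T)$. Join two variables if a path in $\Lambda_A(S\cup T)$ links them with no inner node in $W_A$. This preserves separation among subsets of $W_A$, so one flow computation finds $X_A(S,T)$.

**Atoms.** To every component $K$ of $R-Z$, for any region $R$, we assign an atom whose expansion is $K$. Its arguments are the variables of $Z$ that occur in statements of $K$. By (R1)–(R3), all other variables of those statements lie in $K$.

The *constituents* of $K$ are its statements from the body of $A$ and the components of $(K\cap G_B)-Z_B$ for the calls $B$. The former are table atoms. The latter have atoms by Lemma 4.6 and induction.

- If $K$ avoids $W_A$, it is a single constituent and inherits that atom.
- Otherwise it gets a rule whose body lists the atoms of its constituents, with local variables $K\cap W_A$.

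We name this rule by the triple $(A,\mathrm{key}(K),K\cap W_A)$. The name determines $K$. For non-basic $K$ this follows from Lemma 4.7. A basic $K$ is the component of $\Lambda_0-Z$ that contains the listed variables.

The atom of $K$ depends only on $K$. So (1) remains valid as an identity between integer combinations of atoms. We store the coefficients in binary. They have $O(n\log n)$ bits, since $G_A$ has $n^{O(n)}$ nodes.

**The algorithm.** Call the regions $R_K$ and the blocks meeting $Z$ *elementary*. For a general region, compute the atoms of $\langle R\rangle$ from elementary regions by (1).

For an elementary region $R$, proceed as follows and memoize the result.

1. Recursively compute the atoms of $\langle R\cap G_B\rangle$ for every call $B$.
2. Add the body statements that lie in $R$.
3. Group the atoms that are connected through variables of $W_A\setminus Z$, and replace each group by the atom of its rule. Keep the atoms whose arguments all lie in $Z$.

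The final rule has parameter $q$ and body $\langle N\rangle$. Coefficients are implemented by doubling rules, and unused rules are discarded. The expansion is $N$.

**Running time.** The algorithm starts from the good region $N$, so by Lemmas 4.6 and 4.7 it meets only good regions. By Lemma 4.5, only $n^{O(k)}$ of these are elementary. Only $n^{O(k)}$ rule names occur, because at most $|W_A|$ basic pieces meet $W_A$.

It remains to bound the number of distinct atoms in $\langle R\rangle$. There are at most $|Z|$ non-basic components and at most $|Z|$ blocks meeting $Z$. So it suffices to treat one such block $\Gamma$, which is thin. As an undirected graph on variables and statements, $\Gamma$ has treewidth at most $k$.

We use a standard counting argument. Start with the edgeless graph $J$ on $\Gamma\cap Z$, and go through the components of $\Gamma-Z$. Whenever a component has two arguments that are not adjacent in $J$, add one such edge.

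The graph $J$ is a minor of $\Gamma$, so it is $k$-degenerate. It therefore has at most $k|Z|$ edges and at most $2^k|Z|$ nonempty cliques, each of size at most $k+1$. All but $k|Z|$ components have a clique of $J$ as their argument set. So at most $k|Z|+(k+1)!\,2^k|Z|$ argument lists occur.

Since $k\le n$, there are $n^{O(k)}$ distinct atoms, and the total time is $n^{O(k)}$.

**Unknown width.** The value of $k$ was used only to bound the running time. Try $k=2,3,\dots$, stopping each run when it exceeds its time bound. Every run that finishes is correct, and the run with $k=w+1$ finishes. ∎

### A.8 Lemma 4.8

Let $F$ be a set of hyperedges with variables $V(F)$ and *terminals* $M\subseteq V(F)$. For $F'\subseteq F$, the *boundary* $\partial F'$ consists of the variables of $F'$ that are terminals or occur in $F\setminus F'$. Put $\lambda(F')=|\partial F'|$. This is the cut function of the hypergraph $F$ with $M$ added as a hyperedge, so it is symmetric and submodular there.

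A bipartition $(F_1,F_2)$ of $F$ is *sparse* if $\lambda(F_1)<|M|$ and $\lambda(F_2)<|M|$. Equivalently,
$$|V(F_1)\cap V(F_2)|<|M\cap V(F_i)|\qquad(i=1,2).$$
We call $F$ *well-linked* if it has no sparse bipartition. By the second form, removing terminals preserves this property. We need three facts from Korhonen [2025], and include their short proofs.

**(a)** *If $F$ is well-linked and has treewidth less than $k$, then $|M|\le3k$.*

Suppose $|M|>3k$, and apply Lemma A.1 to the hyperedges. Take a lowest node whose hyperedges contain more than $k$ terminals. It is not a leaf, so they contain at most $2k$. The other hyperedges then contain more than $k$ terminals, and the two sides share at most $k$ variables. This bipartition is sparse.

**(b)** *Let $F$ be partitioned into parts, each well-linked with its boundary as terminals. If $F$ has a sparse bipartition, then it has one that splits no part.*

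Let $(F_1,F_2)$ be sparse, and let $Q$ be a part. Up to symmetry, $\lambda(Q\cap F_1)\ge\lambda(Q)$. Submodularity and symmetry give
$$\lambda(F_1\cup Q)+\lambda(Q\cap F_1)\le\lambda(F_1)+\lambda(Q),$$
$$\lambda(F_2\setminus Q)+\lambda(Q\cap F_1)\le\lambda(F_2)+\lambda(Q).$$
So $(F_1\cup Q,\,F_2\setminus Q)$ is sparse. Repeat this for each part.

**(c)** *Such a bipartition can be found with $4^{|M|}$ minimum-cut computations.*

Replace each part by one hyperedge on its boundary. A sparse bipartition yields sets $S,T\subseteq M$ separated by a set $X$ with $|X|<|S|=|T|$.

Conversely, given such $S$, $T$ and $X$, let $F_1$ consist of the hyperedges containing a variable reachable from $S$ while avoiding $X$. Let $F_2$ be the rest. The shared variables form a set $X'\subseteq X$. Both $S\setminus V(F_1)$ and $T\setminus V(F_2)$ lie in $X\setminus X'$. So each side contains more than $|X'|$ terminals.

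**The construction.** Process the rules in order, with each rule's parameters as the terminals. We partition the rule's expansion into well-linked parts. Each part gets a new rule whose parameters are its boundary.

Begin with the table atoms as singleton parts, together with the parts already computed for the calls. Boundaries of imported parts can only shrink, so these parts remain well-linked. A wrapper rule makes local any variable that is no longer on the boundary.

Let $F$ be a union of these initial parts. If $|\partial F|\le3k$, use (b) and (c) to split it or to certify that it is well-linked. Otherwise choose $3k+1$ boundary variables as terminals. By (a)–(c) we find a sparse bipartition, and it is also sparse for $\partial F$. In either case the two sides share at most $3k$ variables.

Starting from the whole expansion, split until all sets are well-linked. These sets are the new parts. A split replaces a boundary size $m$ by sizes $m_1,m_2<m$ with $m_1+m_2\le m+6k$. Define
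$$c(m)=\begin{cases}2^m&m\le6k+1,\\ 2^{6k+1}(m-6k)&m>6k+1.\end{cases}$$
Then $c(m_1)+c(m_2)\le c(m)$. Hence a rule with $m$ parameters has at most $c(m)\le2^{O(k)}(m+1)$ new parts. The total number of initial parts, over all rules, is therefore $2^{O(k)}s$.

To build the rule for a new part, recursively divide unions $F$ of initial parts while maintaining $|\partial F|\le6k$. This holds at the start by (a). If $|\partial F|>3k$, use the split above. Otherwise detach one initial part, whose boundary has size at most $3k$. Each division gives a rule
$$F(\partial F)\leftarrow F_1(\partial F_1),\ F_2(\partial F_2)$$
with at most $6k+3k$ variables.

The last rule has one terminal, so its expansion is well-linked and forms a single part. ∎

### A.9 Theorem 4.1

Apply Theorem 4.2 and then Lemma 4.8. Try $k=2,3,\dots$ in the lemma until every required split is found. This happens by $k=w+1$, and regrouping never changes the expansion. Each resulting rule can be tabulated with $O(D^{9k})$ additions and multiplications. This gives a circuit for $\mu$ with $s=(nD)^{O(w)}$ gates.

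Evaluate the circuit in floating point, with exponents stored as binary integers. They need $O(s+\log I)$ bits. All values are nonnegative, so zeros are computed exactly.

Measure the error of a nonzero value by the absolute logarithm of its ratio to the true value. If each rounding contributes at most $\varepsilon$, then the error at a gate is at most $\varepsilon$ plus twice the largest error of its inputs. All errors are thus at most $2^{s+1}\varepsilon$. Mantissas of $O(s+b)$ bits suffice, including for the final normalization. ∎

### A.10 Theorem 5.1

For bounded $w$, apply Theorem 4.1 and note that $n,D\le I$.

For unbounded $w$ we use the following theorem of Marx [2010]. Assume ETH, and let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Then binary constraint satisfaction instances $J$ with primal graph $G\in\mathcal G$ cannot be decided in time $F(G)\,\|J\|^{o(\mathrm{tw}(G)/\log\mathrm{tw}(G))}$.

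Let $\mathcal G$ consist of the moral graphs of the requisite networks of $\mathcal C$. Given $J$ with domain $[d]$, enumerate $\mathcal C$ until a skeleton with the right graph appears. Let $V$ be the set of variables of its requisite network $N$.

For each $U\subseteq V$, use the domain $(U\times[d])\cup\{\star,\bot\}$, of size $D$. Call a tuple of values for a source statement $\sigma$ *allowed* in two cases:

- all its entries are $\star$;
- it is $((x_1,a_1),\dots,(x_r,a_r))$, where $(x_1,\dots,x_r)$ is the variable list of a copy of $\sigma$ in $N$, and the $a_i$ satisfy all constraints of $J$ among these variables.

An observation has likelihood 1 on allowed tuples and 0 on all others. A sampling statement gives probability $1/D$ to each output that completes an allowed tuple, and the remaining probability to $\bot$. The all-$\star$ execution shows that the evidence has positive probability.

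The value $\bot$ propagates along directed paths, and every variable of $N$ has a directed path to $q$ or to an observation. So the assignments to $N$ with positive weight and $q\ne\bot$ are exactly those in which every tuple is allowed. They all have the same weight. Since $N$ is connected, each uses $\star$ everywhere or nowhere. Therefore
$$h(U)=\frac{\Pr[q\in U\times[d]]}{\Pr[q=\star]}$$
counts the allowed assignments without $\star$. Inference with $b=O(|V|\log D)$ determines this integer.

By inclusion–exclusion, $\sum_U(-1)^{|V\setminus U|}h(U)$ counts the allowed assignments $x\mapsto(\pi(x),a_x)$ in which $\pi$ is a permutation of $V$.

A solution of $J$ gives such an assignment with $\pi$ the identity. Conversely, any such $\pi$ maps the variable lists of the copies of each $\sigma$ injectively into themselves, and hence onto themselves. Then $\pi(x)\mapsto a_x$ solves $J$.

We have thus decided $J$ with $2^{|V|}$ inference calls. Statements have bounded arity, so each call has size $F'(G)\,d^{O(1)}$ for some function $F'$. An algorithm with the stated running time would contradict Marx's theorem. ∎

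### A.11 Theorem 5.2

Let $H$ be a simple graph on $\{0,\dots,m-1\}$. Every function except `main` takes and returns a flag $y$ and wires $x_{i,u}$, for $1\le i\le t$ and $0\le u<m$.

The function $f_0$ flips a coin $g$ and replaces $y$ by $y\vee g$. Then, for every $i<j$ and every pair $u,v$ that is equal or non-adjacent in $H$, it flips a new coin $c$ and sets
$$x_{i,u}:=x_{i,u}\wedge(\neg g\vee c),\qquad x_{j,v}:=x_{j,v}\wedge(\neg g\vee\neg c).$$

For $1\le i\le t$, the function $f_i$ calls $f_{i-1}$ a total of $m$ times in sequence. Call number $u$, counting from 0, cyclically shifts the wires $x_{i,\cdot}$ by $u$ positions and shifts the results back. The main function sets all wires to true and $y$ to false, calls $f_t$, and returns $y\wedge\bigwedge_i x_{i,0}$, computed one conjunction at a time. The size is $O(t^2m^2)$.

There is one call of $f_0$ for each tuple $(u_1,\dots,u_t)$. In that call the requisite wires are exactly the $x_{i,u_i}$. List the statements of $N$ in execution order. At any time we need to retain only $t$ wires, $y$, $g$, $c$, and the current output. Hence $w\le t+3$.

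**Size.** The $m^t$ copies of $g$ occur in pairwise different sets of source statements in $N$. In a factor program, the set of labels on the hyperedges at an expanded variable is determined by the local variable from which it arises. A factor program expanding to $N$ therefore has at least $m^t$ local variables.

**Time.** The program returns true only if some call has $g$ true and keeps all $t$ requisite wires true. If two of that call's positions $u_i,u_j$ are equal or non-adjacent, their shared coin falsifies one of the two wires. So the positions form a $t$-clique.

Conversely, given a $t$-clique, make $g$ true only in its call. No coin $c$ in that call is shared by two requisite wires, so all of them can remain true.

The program can thus return true exactly when $H$ has a $t$-clique. Under ETH, this cannot be decided in time $F(t)\,m^{o(t)}$ [Chen et al. 2006]. ∎
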